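# An Elementary Proof of Tightness for a Formulation of Distillation Configurations

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof that the formulation of distillation configurations due to Tumbalam Gooty, Agrawal and Tawarmalani has a tighter continuous relaxation than three earlier formulations. The original proof passes through a sequence of convex hull results, and ours needs none. First, two telescoping sums show that the section variables form unit flows. Second, we read the inequalities of the earlier formulations off these flows. Finally, two explicit points show that the inclusions are strict for every feed with at least four components. One of these points replaces an example in the original proof that does not separate the relaxations.

## 1 Introduction

A multicomponent mixture can be distilled in a great many column arrangements, and these differ in the energy they consume. Tumbalam Gooty et al. (2020) search among them with a mixed-integer nonlinear program (MINLP). The first advance that they announce is that their model of the discrete choices is tighter than those of Caballero and Grossmann (2006), Giridhar and Agrawal (2010) and Tumbalam Gooty et al. (2019). These three models are called CG06, GA10 and TAT19. The claim is Proposition 7 of their paper, and it is the result that we reprove. We write TAT20 for that paper, and all references are to its arXiv version.

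The proof in TAT20 draws on four kinds of auxiliary results:

- the convex hull of a chain of products, obtained by disjunctive programming and Fourier–Motzkin elimination (its Proposition 1);
- the convex hull of each section variable, obtained from that result and one of Crama (1993) (its Remark 3);
- an affine inversion formula, obtained by two inductions (its Proposition 2);
- the integrality of three network polytopes (its Propositions 3–5).

We replace all of these with one lemma, proved by telescoping. The whole argument consists of adding linear equations and dropping nonnegative terms, and it invokes no outside result. We also prove strictness for all $N\ge4$ components, where TAT20 lists examples for $N=4$.

In §2, we recall the process and discuss earlier work. §3 fixes notation. We state the four formulations and the result in §4, prove it in §5, and conclude in §6.

## 2 The Distillation Process

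Number the components from the lightest to the heaviest. A column divides its feed into a *distillate*, which contains an initial block of the feed's components, and a *residue*, which contains a final block. The two blocks may overlap, but they must cover the feed. A configuration repeats this step until every component is pure, and a stream may be withdrawn through a condenser or a reboiler.

The earlier models encode these rules in different variables. CG06 uses splits, GA10 uses column sections, and TAT19 uses streams. TAT20 links all three kinds of variables.

Several ingredients of our proof have precedents. The balance equations (1) and (2) below appear in TAT20, as its Corollary 1 and as an observation in its §4.2.3. The elementary comparisons that finish our proof condense those in its Appendix D. Encoding a subset of an ordered set as a path goes back at least to Kernighan (1971). Our identity (3) is the sequential set partitioning constraint of Joseph and Bryson (1997), which Lange and Andres (2017) relate to products of consecutive binary variables. Our contribution is to show that these identities follow at once from the definitions and make the hull results unnecessary for the comparison.

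## 3 Problem Definition

Let $N\ge2$. A *stream* is an interval $[i,j]$ with $1\le i\le j\le N$. It is *pure* if $i=j$, and a *mixture* otherwise. The *feed* is $[1,N]$, and the other mixtures are *submixtures*. A *split* of $[i,j]$ has distillate $[i,k]$ and residue $[l,j]$, where
$$i<l\le k+1\le j .$$

The variables, all relaxed to be continuous, are as follows.

- $\zeta_{i,j}\in[0,1]$ indicates that $[i,j]$ is present.
- $\chi_{i,j},\rho_{i,j}\in[0,1]$ indicate its condenser and reboiler. We set $\chi_{i,N}=\rho_{1,j}=0$, since these exchangers do not exist, and put $\eta_{i,j}=\chi_{i,j}+\rho_{i,j}$.
- The *section variable* $\tau_{i,k,j}$, $i\le k<j$ (*resp.* $\beta_{i,l,j}$, $i<l\le j$), indicates that $[i,j]$ has distillate $[i,k]$ (*resp.* residue $[l,j]$).
- $\sigma_{i,k,l,j}$ indicates a split.

When a stream $[i,j]$ is fixed, we write $\zeta,\chi,\rho,\eta$ without indices and abbreviate
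$$
s=\sum_{k=i}^{j-1}\tau_{i,k,j},\qquad s'=\sum_{l=i+1}^{j}\beta_{i,l,j},\qquad
u=\sum_{n=j+1}^{N}\tau_{i,j,n},\qquad v=\sum_{m=1}^{i-1}\beta_{m,i,j},
$$
$$
U=\sum_{n=j+1}^{N}\zeta_{i,n},\qquad V=\sum_{m=1}^{i-1}\zeta_{m,j},\qquad
w=\sum_{k=i}^{j-1}(k-i+1)\tau_{i,k,j}+\sum_{l=i+1}^{j}(j-l+1)\beta_{i,l,j}.
$$
Thus $u$ (*resp.* $v$) measures the production of $[i,j]$ as a distillate (*resp.* residue), and $w$ counts the components in its two products.

## 4 Problem Formulation

### 4.1 Space of Admissible Configurations

We keep the constraint labels of TAT20. The auxiliary variables $\nu_{i,k,j}$ and $\omega_{i,l,j}$ linearize $\prod_{n=k}^j(1-\zeta_{i,n})$ and $\prod_{m=i}^l(1-\zeta_{m,j})$. Those that stand for empty products equal one. The section variables are
$$
\begin{aligned}
\tau_{i,k,j}&=\nu_{i,k+1,j-1}-\nu_{i,k,j-1}-\nu_{i,k+1,j}+\nu_{i,k,j},\\
\beta_{i,l,j}&=\omega_{i+1,l-1,j}-\omega_{i,l-1,j}-\omega_{i+1,l,j}+\omega_{i,l,j}.
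\end{aligned}\tag{A2}
$$
Each stream has two further section variables,
$$\tau_{i,j,N+1}=\nu_{i,j+1,N}-\nu_{i,j,N},\qquad \beta_{0,i,j}=\omega_{1,i-1,j}-\omega_{1,i,j}.$$
The remaining constraints are
$$
\begin{aligned}
&\nu_{i,j,j}=\omega_{i,i,j}=1-\zeta_{i,j},\\
&\max\{0,\nu_{i,k,m}+\nu_{i,n,j}-\nu_{i,n,m}\}\le\nu_{i,k,j}\le\min\{\nu_{i,k,m},\nu_{i,n,j}\}, && i\le k<n\le m+1\le j,\\
&\max\{0,\omega_{i,m,j}+\omega_{n,l,j}-\omega_{n,m,j}\}\le\omega_{i,l,j}\le\min\{\omega_{i,m,j},\omega_{n,l,j}\}, && i<n\le m+1\le l\le j,
\end{aligned}\tag{A3}
$$
$$\zeta_{1,N}=\zeta_{1,1}=\dots=\zeta_{N,N}=1,\tag{A4}$$
$$\tau_{i,k,j}=\sum_{l=i+1}^{k+1}\sigma_{i,k,l,j},\qquad \beta_{i,l,j}=\sum_{k=l-1}^{j-1}\sigma_{i,k,l,j},\qquad\sigma\ge0\qquad\text{for mixtures }[i,j],\tag{A5}$$
$$\chi_{i,j}\le\beta_{0,i,j}\quad(j<N),\qquad\rho_{i,j}\le\tau_{i,j,N+1}\quad(i>1),\tag{A6}$$
$$\chi_{i,i}\ge\beta_{0,i,i}\quad(i<N),\qquad\rho_{i,i}\ge\tau_{i,i,N+1}\quad(i>1),\tag{A7}$$
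$$\beta_{0,i,j}\le\sum_{n=j+1}^N\tau_{i,j,n}\qquad\text{for }[i,j]\ne[1,N].\tag{A8}$$
Let $\mathcal Q$ be the set of points that satisfy (A2)–(A8) and the bounds in §3.

Reversing the order of the components, $p\mapsto N+1-p$, exchanges $\tau$ with $\beta$, $\nu$ with $\omega$, and $\chi$ with $\rho$. It preserves (A2)–(A7). We call this the *mirror symmetry*.

### 4.2 Earlier Formulations

We take the three earlier models as they are recorded in Appendix D of TAT20. Table 1 lists their constraints.

- CG06 has variables $(\sigma,\zeta,\eta)$. In it, $\tau$ and $\beta$ only abbreviate the sums in (A5).
- GA10 has variables $(\tau,\beta)$.
- TAT19 has variables $(\zeta,\chi,\rho)$.

All these variables lie in $[0,1]$, and (A4) holds wherever $\zeta$ occurs. For a fixed stream $[i,j]$, the symbols $\sigma^{f}$, $\sigma^{d}$ and $\sigma^{r}$ stand for any split variable that has $[i,j]$ as its feed, distillate and residue, respectively.

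| Row | Streams | CG06 | GA10 | TAT19 |
|---|---|---|---|---|
| 1 | all | $u,v\le1$ | $u,v\le1$ | $\eta\le\zeta$ |
| 2 | mixtures | $\sigma^f\le\zeta\le s\le1$; $\ \sigma^d,\sigma^r\le s$ | $u,v\le s=s'\le1$ | |
| 3 | submixtures | $\sigma^f\le u+v$ | $s\le u+v$ | |
| 4 | pure | $1\le u+v$ | $1\le u+v$ | |
| 5 | all but the feed | $\eta\le u+v$ | | $\zeta\le U+V$ |
| 6 | all | | | $\chi\le U$; $\ \rho\le V$ |
| 7 | pure | $1-\eta\le v$ if $i<N$; $\ 1-\eta\le u$ if $i>1$ | | $1-\chi\le V$ if $i<N$; $\ 1-\rho\le U$ if $i>1$ |
| 8 | all | $\eta\le2-\sigma^d-\sigma^r$ | | $\eta\le2-\zeta_{i,n}-\zeta_{m,j}$ for $m<i$, $n>j$ |
| 9 | mixtures | | $(j-i+1)\max\{u,v\}\le w$ | (H4), (H5) |

*Table 1: The earlier formulations. Rows 1–5 concern presence, rows 6–8 heat exchangers, and row 9 conservation of components.*

The last two constraints of TAT19 are
$$\zeta_{i,k}-\sum_{n=k+1}^{j-1}\zeta_{i,n}+\zeta_{i,j}-1\le\sum_{l=i+1}^{k+1}\zeta_{l,j},\qquad i\le k<j,\tag{H4}$$
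$$\zeta_{i,j}-\sum_{m=i+1}^{l-1}\zeta_{m,j}+\zeta_{l,j}-1\le\sum_{k=l-1}^{j-1}\zeta_{i,k},\qquad i<l\le j.\tag{H5}$$

**Proposition 1.**

1. *Every point of $\mathcal Q$ satisfies the constraints of CG06, GA10 and TAT19.*
2. *For every $N\ge4$, each of these three relaxations contains a point that is not the projection of any point of $\mathcal Q$.*

## 5 Comparison of Relaxations

### 5.1 Section Variables as Unit Flows

Fix $i$, and regard $\tau_{i,k,n}$ as the flow on an arc $k\to n$ between the nodes $i,\dots,N+1$. The next lemma says that one unit travels from $i$ to $N+1$. Of this unit, $\zeta_{i,j}$ passes through node $j$, and the rest jumps over it.

**Lemma 1.** *On $\mathcal Q$, all section variables are nonnegative, and every stream $[i,j]$ satisfies*
$$s=s'=\zeta\qquad\text{if }i<j,\tag{1}$$
$$u+\tau_{i,j,N+1}=v+\beta_{0,i,j}=\zeta,\tag{2}$$
$$\sum_{k=i}^{j-1}\sum_{n=j+1}^{N+1}\tau_{i,k,n}=\sum_{m=0}^{i-1}\sum_{l=i+1}^{j}\beta_{m,l,j}=1-\zeta.\tag{3}$$

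*Proof.* By mirror symmetry, it suffices to treat $\tau$. For $j\le N$, (A5) gives $\tau_{i,k,j}\ge0$. For $j<N$, (A3) gives $\tau_{i,j,N+1}\ge0$, and $\tau_{i,N,N+1}=\zeta_{i,N}\ge 0$. Also, (A3) and (A4) give $0\le\nu_{i,i,j}\le\nu_{i,i,i}=0$ for every $j\ge i$.

The right side of (A2) telescopes in either of its last two indices:
$$
\sum_{k=i}^{j-1}\tau_{i,k,j}=(1-\nu_{i,j,j})-(\nu_{i,i,j-1}-\nu_{i,i,j})=\zeta_{i,j}\qquad(i<j),
$$
$$
\sum_{n=j+1}^{N}\tau_{i,j,n}=(1-\nu_{i,j,j})-(\nu_{i,j+1,N}-\nu_{i,j,N})=\zeta_{i,j}-\tau_{i,j,N+1}.
$$
These are (1) and (2).

For $j=i$, (3) reads $0=1-\zeta_{i,i}$, which is (A4). When $j$ increases to $j+1$, the double sum gains the arcs leaving $j$ and loses the arcs entering $j+1$. By (2) and (1), it changes by $\zeta_{i,j}-\zeta_{i,j+1}$, as does $1-\zeta_{i,j}$. ∎

In particular, no arc carries more than passes through either of its ends:
$$\tau_{i,k,j}\le\min\{\zeta_{i,k},\zeta_{i,j}\},\qquad\beta_{i,l,j}\le\min\{\zeta_{l,j},\zeta_{i,j}\}.\tag{4}$$

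### 5.2 Inclusion

*Proof of Proposition 1, part 1.* Fix a point of $\mathcal Q$ and a stream $[i,j]$. By (4), $u\le U$ and $v\le V$. By (A5), $\sigma^f\le s$, $\sigma^d\le u$ and $\sigma^r\le v$. By (2), constraints (A6) and (A8) become
$$\chi\le\zeta-v,\qquad\rho\le\zeta-u,\qquad\zeta\le u+v.\tag{5}$$
The last inequality excludes the feed, where $u=v=\chi=\rho=0$.

*Presence (rows 1–5).* By (2), $u,v\le\zeta$. Away from the feed, (5) gives $\eta\le2\zeta-u-v\le\zeta$. Hence
$$\max\{u,v,\eta\}\le\zeta\le1,\qquad\text{and}\qquad\zeta\le u+v\le U+V\ \text{ away from the feed}.$$
Since $s=s'=\zeta$ for mixtures and $\zeta=1$ for pure streams, these two chains give rows 1–5. They also give the upper bounds of one on $\eta$, $\sigma$, $\tau$ and $\beta$.

*Heat exchangers (rows 6–8).* Away from the feed, (5) gives $\chi\le\zeta-v\le u\le U$ and likewise $\rho\le V$, which is row 6.

For a pure stream with $i<N$, (A7) and (2) give $1-\eta\le1-\chi\le v\le V$. This and its mirror image are row 7.

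For row 8, (5) and (2) give
$$\eta\le(\zeta-u)+(\zeta-v)=\tau_{i,j,N+1}+\beta_{0,i,j}.$$
The middle expression is at most $2-\sigma^d-\sigma^r$. For $n>j$ and $m<i$, the two terms on the right occur in (3) for the streams $[i,n]$ and $[m,j]$, respectively. They are therefore at most $1-\zeta_{i,n}$ and $1-\zeta_{m,j}$.

*Conservation of components (row 9).* The two products of a split have at least $j-i+1$ components in total. Summing over the splits with (A5) gives
$$w=\sum_{k,l}\bigl[(k-i+1)+(j-l+1)\bigr]\sigma_{i,k,l,j}\ge(j-i+1)\,s\ge(j-i+1)\max\{u,v\}.$$

For (H4), sort the flow leaving node $k$ by whether it lands before, at, or after node $j$. By (2), (4) and (3),
$$
\zeta_{i,k}=\sum_{n=k+1}^{j-1}\tau_{i,k,n}+\tau_{i,k,j}+\sum_{n=j+1}^{N+1}\tau_{i,k,n}
\le\sum_{n=k+1}^{j-1}\zeta_{i,n}+\tau_{i,k,j}+(1-\zeta_{i,j}).
$$
By (A5) and (4),
$$\tau_{i,k,j}=\sum_{l=i+1}^{k+1}\sigma_{i,k,l,j}\le\sum_{l=i+1}^{k+1}\beta_{i,l,j}\le\sum_{l=i+1}^{k+1}\zeta_{l,j}.$$
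Together these give (H4), and (H5) is its mirror image. ∎

### 5.3 Strictness

*Proof of Proposition 1, part 2.* Let $N\ge4$.

*CG06 and TAT19.* Let $M$ be the sum of $\zeta_{i,j}$ over all mixtures. At a point of $\mathcal Q$, sum $\zeta\le u+v$ over all streams other than the feed. The left side is $N+M-1$. The right side counts every $\tau$ and $\beta$ in (A2) once, so it equals $2M$ by (1). Hence $\mathcal Q$ implies the familiar count of splits,
$$M\ge N-1.\tag{6}$$

Put $t=1/(N-1)$ and define a point as follows.

- $\zeta=t$ on every submixture, and $\zeta=1$ on the other streams.
- $\sigma_{i,k,l,j}=t$ if $l=k+1$, and $\sigma_{i,k,l,j}=0$ otherwise.
- $\chi_{i,i}=(N-i)t$ and $\rho_{i,i}=(i-1)t$, with $\chi=\rho=0$ on mixtures.

There are $N(N-1)/2-1$ submixtures. Thus $M=1+N/2-t<N-1$, which violates (6).

At this point,
$$s=(j-i)t,\qquad u=(N-j)t\le U,\qquad v=(i-1)t\le V.$$
So $s=1$ on the feed, while $s\ge t$ and $u+v\ge t$ on submixtures. On pure streams, $\chi=u$, $\rho=v$ and $\eta=u+v=1$. Since every split variable is at most $t$, rows 1–7 of both CG06 and TAT19 hold. In row 8, the streams $[i,n]$ and $[m,j]$ are submixtures whenever both exist, so both right sides are at least $2-2t\ge1$.

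In (H4), the right side is at least $t$, and the left side is at most $\min\{\zeta_{i,k},\zeta_{i,j}\}$. This minimum equals $t$ unless $(i,k,j)=(1,1,N)$. In that case, the left side is $1-(N-2)t=t$. The point is mirror symmetric, so (H5) holds too.

*GA10.* We adapt the second example in Appendix D of TAT20. For the feed, set
$$\tau_{1,1,N}=\tau_{1,3,N}=\tfrac12,\qquad\beta_{1,3,N}=1.$$
For each submixture, set
$$\tau_{i,j-1,j}=\beta_{i,i+1,j}=\begin{cases}1&\text{if }i\ge3,\\ \tfrac12&\text{if }j\le3,\\ 0&\text{otherwise.}\end{cases}$$
All other variables are zero.

Every mixture has $s=s'\le1$, and every submixture has $\max\{u,v\}=s$. The pure streams $[1,1]$, $[2,2]$ and $[3,3]$ have $(u,v)=(1,0)$, $(\frac12,\frac12)$ and $(1,\frac12)$. The other pure streams have $u\le v=1$. This gives rows 1–4.

Further, $w=2(j-i)s$ on submixtures, and $w=\frac12+\frac32+(N-2)=N$ on the feed. So $w\ge(j-i+1)s$ on every mixture, which gives row 9.

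However, (A5) forces $\tau_{1,1,N}=\sigma_{1,1,2,N}\le\beta_{1,2,N}$. Here the two ends of this chain are $\frac12$ and $0$. ∎

**Remark 1.** TAT20 phrases its result for (A4)–(A8), after substituting out $\nu$ and $\omega$ by formulas under which (A2) holds and $\nu_{i,i,j}=\omega_{i,j,j}=0$. Our proof stands even if the inequalities of (A3) are then discarded. Their only other use was to give the signs of $\tau_{i,j,N+1}$ and $\beta_{0,i,j}$, which (1)–(3) do not need, and these signs can be recovered.

For $i>1$, (A6) gives $\tau_{i,j,N+1}\ge\rho_{i,j}\ge0$. For $i=1$ and $j<N$, we have $v=0$, so (2) and (A8) give $\tau_{1,j,N+1}\le0$. These terms sum to zero by (3) for the feed, so they all vanish. Lastly, $\tau_{1,N,N+1}=1$. The argument for $\beta_{0,i,j}$ is symmetric. ∎

**Remark 2.** To separate TAT19 from $\mathcal Q$, Appendix D of TAT20 takes $N=4$ with $\zeta_{1,2}=1$, $\zeta_{3,4}=0$ and $\zeta_{1,3}=\zeta_{2,3}=\zeta_{2,4}=\frac12$. This is the midpoint of two admissible configurations, whose submixtures are $\{[1,2],[1,3]\}$ and $\{[1,2],[2,3],[2,4]\}$. It therefore lies in the projection of $\mathcal Q$. The claim that it was meant to support is nevertheless true, by Proposition 1. ∎

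## 6 Concluding Remarks

This work gave a self-contained proof that the relaxation of TAT20 is contained in those of CG06, GA10 and TAT19, and strictly so for every $N\ge4$. The inclusion rests on (i) the flow identities of Lemma 1 and (ii) the fact that the products of a split cover its feed. The convex hull results of TAT20 give further information about substructures of the model, and we have not reproved them. The comparison with the earlier formulations does not depend on them.
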